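# The Limit of Amortized Nesterov's Momentum: Exponent 5/3 under Large Multiplicative Noise and a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with amortized Nesterov's momentum (AM1-SGD) applies momentum once every $m$ steps, using averages of the iterates. Its existing convergence bound never favors an intermediate $m$. We determine how much amortization can achieve on smooth convex problems when the gradient variance is at most $\rho\|\nabla f\|^2$, for any fixed $\rho>1$. We allow any constant learning rate and any predetermined momentum coefficients in $[0,1]$. Up to a factor $\log K$ in the second term, the best dimension-free worst-case error after $K$ steps has order
$$LR^2\Big(\frac{m}{K^2}+\frac{1}{m^2K}\Big).$$
Up to logarithms, the best amortization length is therefore $K^{1/3}$ and the best rate is $K^{-5/3}$. This is polynomially faster than both $m=1$ and $m=K$, and polynomially slower than Nesterov's noiseless rate. The lower bound uses symmetric two-point noise and holds on every run.

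## 1 Introduction

Nesterov's method (Nesterov, 1983) minimizes an $L$-smooth convex function at the rate $LR^2/K^2$, where $R$ is the initial distance to a minimizer. To make its momentum more reliable under noise, Zhou et al. (2020) proposed AM1-SGD. It runs $m$ steps of plain SGD and then extrapolates along the difference of the last two block averages. For variance at most $\sigma^2$, they prove the rate
$$O\Big(\frac{LmR^2}{(K+m)^2}+\frac{\sigma R}{\sqrt{K+m}}\Big).$$
Their experiments favor intermediate values of $m$, and they conjecture that amortization reduces variance. Yet, as they note, the bound is smallest at $m=1$ or $m=K$. A sharper analysis in this model cannot show more than a constant gain, because $m=1$ is already minimax optimal (Lan, 2012).

There is more room under multiplicative noise, where the variance is at most $\rho\|\nabla f(x)\|^2$. This is the strong growth condition used for overparameterized models (Vaswani et al., 2019). The accelerated guarantee of Gupta et al. (2024) for Nesterov's momentum requires $\rho<1$. We study AM1-SGD for $\rho>1$, with a constant learning rate and predetermined momentum coefficients in $[0,1]$, and prove the following.

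- **Lower bound.** Every such tuning has error $\Omega\big(LR^2(m/K^2+1/(m^2K\log K))\big)$ on some instance. This includes tunings with restarts (Theorem 1).
- **Matching upper bound.** Capping the momentum schedule of Zhou et al. gives expected error $O\big(LR^2(m/K^2+1/(m^2K))\big)$. The theorem also allows additive noise (Theorem 2).
- **An interior optimum.** Up to logarithms, $m=1$ and $m=K$ both give $1/K$, while $m=K^{1/3}$ gives $K^{-5/3}$, and no $m$ does better (Corollary 1).
- **The source of the limit.** Replacing each block average by the last iterate of the block restores the rate $K^{-2}$ (Proposition 1).

Other algorithms already attain $K^{-2}$ for every $\rho$ (Vaswani et al., 2019; Gupta et al., 2024), so the exponent $5/3$ describes this particular form of momentum. Our hard instances depend on the tuning, and their dimension grows with $K$.

The lower bound rests on a chain reaction. We build a convex function on which a single displacement of length one causes later gradient steps whose squared lengths sum to almost one. When $\rho>1$, the noise permitted by those gradients pays for a larger generation of displacements. Each generation lasts about $m^2$ blocks when the learning rate is of order $1/L$. The upper bound shows that errors cannot grow on a shorter time scale, because averaging dissipates energy whenever the gradient turns quickly.

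## 2 Preliminaries: Amortized Momentum and Multiplicative Noise

**Notations.** The function $f:\mathbb R^d\to\mathbb R$ has a minimizer $x^\star$ and minimum value $f^\star$. We write $R=\|x_0-x^\star\|$. A run has $S$ blocks of $m$ steps, so $K=mS$. The learning rate is $\eta>0$, and $T=m\eta$.

**Assumptions.** *For some $L>0$ and $\rho,\sigma\ge0$:*

*(a) $f$ is convex and $\nabla f$ is $L$-Lipschitz.*

*(b) Each oracle call at $x$ uses fresh randomness and returns $g$ with $\mathbb E g=\nabla f(x)$.*

*(c) $\mathbb E\|g-\nabla f(x)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$.*

**AM1-SGD.** Start from $x_{0,0}=y_0=x_0$, and let $g_{s,j}$ be the oracle's answer at $x_{s,j}$. For $s=0,\dots,S-1$,
$$
\begin{aligned}
x_{s,j+1}&=x_{s,j}-\eta g_{s,j}\quad(0\le j<m),\qquad y_{s+1}=\frac1m\sum_{j=1}^m x_{s,j},\\
x_{s+1,0}&=y_{s+1}+r_s\big[(x_{s,m}-y_{s+1})+\beta_s(y_{s+1}-y_s)\big].
\end{aligned}\tag{1}
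$$
The output is $x_{S,0}$ (Option I) or $y_S$ (Option II). A *tuning* consists of $\eta$ and numbers $\beta_s,r_s\in[0,1]$, all fixed before the run. It may depend on $L,R,\rho,\sigma,m,K$. We call $v_s=x_{s,0}-y_s$ the velocity and $d_s=x_{s,0}-x_{s,m}$ the block displacement.

**Special cases.** Taking $r_s=1$ and constant $\beta_s$ gives Algorithm 1 of Zhou et al. Taking $r_s=0$ restarts the method at $y_{s+1}$. For nondecreasing $\beta_s<1$, put $\theta_s=1-\beta_s$ and $r_s=\theta_{s+1}/\theta_s$. Then (1) is the scheme analyzed in their Theorem 1:
$$
x_{s,j}=\theta_sz_{s,j}+\beta_sy_s,\qquad z_{s,j+1}=z_{s,j}-\frac{\eta}{\theta_s}g_{s,j},\qquad z_{s+1,0}=z_{s,m},\qquad z_{0,0}=x_0.\tag{2}
$$
Indeed, the bracket in (1) equals $\theta_s(z_{s,m}-y_{s+1})$.

## 3 A Lower Bound for Every Tuning

All proofs are in the appendices.

**Theorem 1.** *For each $\rho>1$ there is $c_\rho>0$ with the following property. Fix $L,R>0$, integers $m,S\ge1$, and a tuning of (1). Then there are an $L$-smooth convex $f$ in some finite dimension, a starting point at distance $R$ from a minimizer, and an oracle*
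$$g=\nabla f(x)\pm\Xi(x),\qquad \|\Xi(x)\|^2\le\rho\|\nabla f(x)\|^2,$$
*with independent fair signs, such that on every run both outputs $\hat x$ satisfy*
$$f(\hat x)-f^\star\ \ge\ c_\rho LR^2\Big(\frac m{K^2}+\frac1{m^2K\log(2K)}\Big).$$

*Remarks.* (a) The bound is not caused by rare events, so it also limits high-probability guarantees.

(b) The proof says more about scheme (2) with the original schedule $\beta_s=s/(s+2)$. Fix $\rho>1$ and $\eta L\in(0,2]$. There are $c,C>0$, depending on these two numbers, such that the worst-case error is at least $cLR^2K^{-12}\exp(cK/m^3)$ whenever $K\ge Cm^3$.

## 4 Convergence Results

Let $\kappa=1+\rho$.

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following holds under the Assumptions, for all $\rho,\sigma\ge0$. Set $\bar s=\lfloor c_0m^2/\kappa^2\rfloor$ if $m\ge8\kappa/c_0$, and $\bar s=0$ otherwise. Run scheme (2) with*
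$$\theta_s=\frac2{\min\{s,\bar s\}+2},\qquad 0<\eta\le\frac{c_0}{\kappa L}.$$
*Then*
$$\mathbb Ef(y_S)-f^\star\le C\left[\frac{R^2}{\eta K}\Big(\frac mK+\min\Big\{1,\frac{\kappa^2}{m^2}\Big\}\Big)+\frac Km\,\eta\sigma^2\right].$$

*Remark.* If $m\ge\kappa^{2/3}K^{1/3}$, optimizing $\eta$ gives $O(\kappa LmR^2/K^2+\sigma R/\sqrt K)$. For such $m$, the smooth unconstrained rate of Zhou et al. survives multiplicative noise of any size, at the cost of one factor $\kappa$.

Let $\mathcal E_\rho(m,K)$ be the infimum over tunings of the worst-case value of $(\mathbb Ef(y_S)-f^\star)/(LR^2)$. The worst case ranges over all dimensions and all instances satisfying the Assumptions with $\sigma=0$.

**Corollary 1.** *For fixed $\rho>1$,*
$$c_\rho\Big(\frac m{K^2}+\frac1{m^2K\log(2K)}\Big)\le\mathcal E_\rho(m,K)\le C_\rho\Big(\frac m{K^2}+\frac1{m^2K}\Big).$$
*If $m$ is also optimized and at most $K$ gradients are used, the best error is $\Omega(K^{-5/3}(\log K)^{-1/3})$ and $O(K^{-5/3})$. The choice $m=\lceil K^{1/3}\rceil$, $S=\lfloor K/m\rfloor$ attains the upper bound.*

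The corollary follows directly from the two theorems. The next result shows that the second term needs both large noise and averaging.

**Proposition 1.** *Under the Assumptions with $\sigma=0$, run (2) with $\theta_s=2/(s+2)$.*

*(a) If $\rho<1$ and $\eta\le(1-\rho)/(\kappa L)$, then $\mathbb Ef(y_S)-f^\star\le2mR^2/(\eta(K+m)^2)$.*

*(b) Let $\rho\ge0$ be arbitrary and replace the average by $y_{s+1}=x_{s,m}$. If $m\ge8\kappa$ and $\eta=1/(4Lm)$, then $\mathbb Ef(y_S)-f^\star\le8Lm^2R^2/(K+m)^2$.*

For $m=1$, part (a) is due to Gupta et al. (2024).

*Understanding.* The following picture is informal. Suppose the velocity turns by an angle $\omega$ per block. Noise then raises the energy by a relative amount of order $\omega^2/m$ per block. Convexity along the averaged block removes a relative amount of order $\omega^4$. The net gain is largest at $\omega^2\asymp1/m$, where it has order $m^{-2}$. Momentum can therefore be kept for about $m^2$ blocks, which improves the $1/K$ rate of SGD by that factor.

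**Connections with earlier work.** Liu & Belkin (2020) show that Nesterov's momentum with constant parameters fails to accelerate on certain least squares problems. Gupta et al. (2024) prove acceleration for $\rho<1$ and observe divergence numerically for larger noise. Both concern $m=1$. Sharma et al. (2026) study the mean-square stability of outer Nesterov momentum through linear second-moment recursions. That method uses block endpoints, as in Proposition 1(b). We know of no earlier bound that identifies the dependence on $m$ in Corollary 1.

Our construction borrows two general ideas. Prescribing a bad trajectory and realizing it by convex interpolation (Taylor et al., 2017) is the approach of Goujaud et al. (2023) for the heavy-ball method. Chains of components that are fitted to a schedule and activate one another appear in lower bounds for gradient descent (Jung et al., 2026; Ye & Liu, 2026). Here the components interact only through the noise. The basic potential in our upper bound is that of Lan (2012) and Zhou et al., and the new ingredient is Lemma 4.

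## 5 Conclusions

Under multiplicative noise with $\rho>1$ and a constant learning rate, amortization improves the optimal exponent of scheme (1) from $1$ to $5/3$, and no further. We have not removed the logarithmic gap. Our lower bound also does not cover $\rho=1$, varying learning rates or block lengths, adaptive coefficients, or the table-based variant AM2-SGD. The hard oracle is not required to be the gradient of a convex sample loss.

# Appendices

Symbols introduced in an appendix are local to it.

## A Proof of the Lower Bound

By rescaling, take $L=R=1$. We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a 1-smooth convex function if and only if
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2\quad\text{for all }i,j.\tag{3}$$

To *kick* a run by $e$ at some step means to add $e$ to the result of that SGD step. The *damping* of a set of blocks is the sum of $1-r_s\beta_s$ over them.

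**Lemma 1 (amplifier).** *For every $\gamma\in(0,1)$ there are $\varepsilon\in(0,1)$ and $C>0$ such that, for all $m$ and $\eta$, some positive integer $n\le Cm^2/\min\{1,T\}$ has the following property. Take $n+3$ consecutive blocks with damping at most $\varepsilon$, and any step in the first of them. Then there are an even, 1-smooth convex $\phi$ with $\phi(0)=0$ and a unit vector $e$ such that the exact-gradient run on $\phi$, started at $0$ and kicked by $\pm e$ at that step, satisfies*
$$\eta^2\sum\|\nabla\phi(x_{s,j})\|^2\ge\gamma.$$
*The sum is over the queries in these blocks.*

We work in the real space $L^2(\nu)$, where $\nu$ is a fixed probability measure with a smooth density supported in $[1,2]$. Its variable is $\xi$. The function $\chi(\tau)=\int\cos(\xi\tau)\,d\nu$ is continuous, vanishes at infinity, and satisfies $|\chi(\tau)|<1$ for $\tau\ne0$. In particular, $\inf\chi>-1$.

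**Lemma 2.** *Fix $\tau_0>0$ and $\alpha_0\in(0,1]$. Then $\|\alpha\sin\xi\tau-\alpha'\sin\xi\tau'\|$ is bounded away from zero over $\alpha,\alpha'\in[\alpha_0,1]$ and real $\tau,\tau'$ with $|\tau-\tau'|\ge\tau_0$.*

*Proof.* We have $\langle\sin\xi\tau,\sin\xi\tau'\rangle=\frac12(\chi(\tau-\tau')-\chi(\tau+\tau'))$. Suppose the norm tends to zero along a sequence. Pass to a subsequence on which all four parameters converge in the extended reals.

If both time limits are finite, analyticity gives $\alpha\sin\xi\tau=\alpha'\sin\xi\tau'$ for all $\xi$. The coefficients of $\xi$ and $\xi^3$ then force $\tau=\tau'$. If exactly one is infinite, the inner product of the sines tends to $0$ and one squared norm tends to $1/2$. If both are infinite, both squared norms tend to $1/2$. One of $\tau\pm\tau'$ then diverges, so the inner product has upper limit below $1/2$. Each case is a contradiction. ∎

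### A.1 Proof of Lemma 1

Fix $\Lambda$ with $1-e^{-2\Lambda}>\gamma$. Constants in $O(\cdot)$ depend only on $\Lambda$, and $\varepsilon$ is chosen last. Put
$$\omega^2=\frac{\varepsilon^2\min\{1,T\}}m,\qquad a=\frac{\omega^2}{4m}\int\xi^2d\nu,\qquad n=\lceil\Lambda/a\rceil,\qquad\mu=\frac{m+1}{2m}.$$
Then $\omega\le\varepsilon$, $a\le\omega^2$ and $n=O(m/\omega^2)$. Label the blocks $-2,\dots,n$.

We prescribe a trajectory whose gradient is $d_s/T$ at all queries of block $s$. For $s\ge0$, scheme (1) then reads
$$
\begin{aligned}
&x_{s,j}=y_{s+1}+(\mu-j/m)d_s,\qquad u_s:=y_{s+1}-y_s=v_s-\mu d_s,\\
&v_{s+1}=r_s[v_s-d_s-(1-\beta_s)u_s]=:v_s-d_s+\zeta_s,
\end{aligned}\tag{4}
$$
and $\|\zeta_s\|\le2(1-r_s\beta_s)(\|v_s\|+\|d_s\|)$.

**Step 1: the trajectory.** Let $\lambda=\exp(-a+\mathrm i\xi\omega)$, $P_s=\operatorname{Im}\lambda^s$ and $Q_s=\operatorname{Re}\lambda^s$. Define
$$\bar d_s=\omega\xi P_s,\qquad\bar v_s=\omega\xi\operatorname{Im}\frac{\lambda^s}{1-\lambda}.$$
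Then $\bar d_0=0$ and $\bar v_{s+1}=\bar v_s-\bar d_s$. Since $\lambda-1=\mathrm i\xi\omega(1+O(\omega))$,
$$\bar v_s=Q_s+O(\omega),\qquad\sum_{0\le i<s}\bar v_i=\frac{P_s}{\omega\xi}+O(1),\qquad\bar d_{s+1}-\bar d_s=\omega^2(\xi^2Q_s+O(\omega)).$$

Prescribe zero gradients up to and including block $0$. After a kick $e$ in block $-2$, we have $y_{-1}=\alpha e$ for some $\alpha\in[1/m,1]$, and $v_{-1}=r_{-2}(1-\alpha+\beta_{-2}\alpha)e$. Hence $v_0=\pi e$ with $\pi\in[1-\varepsilon,1]$, and $y_1=be$ with $1\le b\le3$. All queries so far lie on the segment $[0,be]$. Choose $e=\bar v_0/\pi$, so that $v_0=\bar v_0$ and $e=Q_0+O(\varepsilon)$. We normalize $e$ at the end.

We cancel each perturbation $\zeta_i$ gradually. Let $N=\lceil1/\omega\rceil$ and $w_j=(N-|j-N|)_+/N^2$. These weights sum to one and satisfy $w_0=0$, $w_j\le\omega$ and $|w_{j+1}-w_j|\le\omega^2$. Define recursively
$$d_s=\bar d_s+\sum_{0\le i<s}w_{s-i}\zeta_i,\qquad\text{so that}\qquad v_s=\bar v_s+\sum_{0\le i<s}\Big(1-\sum_{j<s-i}w_j\Big)\zeta_i.$$
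Induction gives $\|v_s\|+\|d_s\|\le3$ and $\sum\|\zeta_s\|\le6\varepsilon$. The coefficients in the second sum lie in $[0,1]$ and vanish for $s-i\ge2N$. Therefore $\sum\|d_s-\bar d_s\|=O(\varepsilon)$ and $\sum\|v_s-\bar v_s\|=O(\varepsilon/\omega)$. Uniformly along the trajectory,
$$
\begin{aligned}
d_s&=\omega(\xi P_s+O(\varepsilon)),&d_{s+1}-d_s&=\omega^2(\xi^2Q_s+O(\varepsilon)),\\
u_s,\ v_{s+1}&=Q_s+O(\varepsilon),&y_{s+1}&=\omega^{-1}(P_s/\xi+O(\varepsilon)).
\end{aligned}\tag{5}
$$
The last estimate also uses $\sum_{0\le i\le s}d_i=O(1)$.

Integrating by parts twice gives $\int\xi^2\cos(\xi\tau)\,d\nu=O((1+|\tau|)^{-2})$. By the choice of $a$,
$$\|d_s\|^2=2am\,e^{-2as}+E_s,\qquad\sum_{s=0}^n|E_s|=O(\omega).\tag{6}$$
Consequently,
$$\frac1m\sum_{i=0}^s\|d_i\|^2=1-e^{-2as}+O(\varepsilon).\tag{7}$$

**Step 2: the function values.** Define
$$\Psi(d,d')=|\langle d-d',d\rangle|+\frac{\|d-d'\|^2}{2T},\qquad\psi_s=\Psi(d_{s-1},d_s),$$
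$$h_0=0,\qquad h_s=h_{s-1}+\langle d_s,u_s\rangle-\psi_s.$$
We have $2\langle d-d',d\rangle=\|d\|^2-\|d'\|^2+\|d-d'\|^2$. By (6), the sequence $\|d_s\|^2$ has total variation $O(\omega)$. Thus
$$\sum_{s=1}^n\psi_s=O(\omega)+O\big((1+1/T)n\omega^4\big)=O(\varepsilon).$$
Since $\mu-\frac12=\frac1{2m}$,
$$\langle d_s,u_s\rangle=\tfrac12\|v_s\|^2-\tfrac12\|v_{s+1}-\zeta_s\|^2-\tfrac1{2m}\|d_s\|^2.$$
Sum this identity, and use (5), (7) and $P_s^2+Q_s^2=e^{-2as}$. The result is
$$h_s=\tfrac12-\tfrac12\|Q_s\|^2-\tfrac12(1-e^{-2as})+O(\varepsilon)=\tfrac12\|P_s\|^2+O(\varepsilon).\tag{8}$$

Let $\ell_s(x)=h_s+\langle d_s,x-y_{s+1}\rangle$. The interpolation data are
$$\big(\pm x_{s,j},\ \pm d_s/T,\ \ell_s(x_{s,j})/T\big),\qquad0\le s\le n,\quad0\le j<m.$$

**Step 3: the interpolation inequalities.** By symmetry, (3) asks that $\ell_t(x_{t,j})-\ell_s(\pm x_{t,j})\ge\|d_t\mp d_s\|^2/(2T)$. By (4) and $|\mu-j/m|\le1$, it suffices to prove
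$$B^\pm(t,s):=h_t-h_s-\langle d_s,\pm y_{t+1}-y_{s+1}\rangle\ \ge\ \Psi(d_t,\pm d_s).\tag{9}$$
Put $p=|t\mp s|$. If $p=0$, both sides vanish. If $p\ge1$, then (5) and $d_0=0$ give $\|d_t\mp d_s\|=O(\omega\min\{1,p\omega\})$. Since $\omega\le\varepsilon$ and $\omega^2/T\le\varepsilon^2$,
$$\Psi(d_t,\pm d_s)=O(\varepsilon\min\{1,p\omega\}^2),\qquad\psi_s=O(\varepsilon\omega^2).\tag{10}$$

There is $c_1>0$, depending only on $\Lambda$, with $\|Q_i\|^2=\frac12e^{-2ai}(1+\chi(2\omega i))\ge3c_1$ for $0\le i\le n$. Also $\|Q_i-Q_j\|\le3\omega|i-j|$. Set $\tau_0=c_1/12$. For small $\varepsilon$, (5) gives
$$\langle d_{i+1}-d_i,u_j\rangle\ge c_1\omega^2\quad\text{whenever }\omega|i-j|\le\tau_0.\tag{11}$$
The same holds with $e$ in place of $u_j$ when $\omega i\le\tau_0$. There are four cases.

*Distant pairs, $p\omega>\tau_0$.* By (5) and (8), $B^\pm(t,s)=\frac12\|P_t\mp P_s\|^2+O(\varepsilon)$. Lemma 2 with $\alpha_0=e^{-\Lambda-1}$ bounds the main term below by a positive constant independent of $\varepsilon$.

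*Nearby pairs with sign $+$ and $t>s$.* By (11),
$$B^+(t,s)=\sum_{j=s+1}^t\big(\langle d_j-d_s,u_j\rangle-\psi_j\big)\ge c_1\omega^2\frac{p(p+1)}2-O(\varepsilon\omega^2p).$$

*Nearby pairs with sign $+$ and $t<s$.* Here
$$B^+(t,s)=\sum_{j=t+1}^s\big(\langle d_s-d_j,u_j\rangle+\psi_j\big)\ge c_1\omega^2\frac{p(p-1)}2+\psi_s.$$
For $p=1$, this is exactly (9), by the definition of $\psi_s$.

*Nearby pairs with sign $-$.* We have
$$B^-(t,s)=B^+(t,0)+B^+(0,s)+\Big\langle d_s,\ 2be+\sum_{j=1}^tu_j\Big\rangle.$$
By (11), the inner product is at least $c_1\omega^2s(t+2)$. Adding the two previous bounds gives $B^-(t,s)\ge c_1\omega^2p^2/2-O(\varepsilon\omega^2p)$.

In all cases, (10) now yields (9) for small $\varepsilon$.

**Step 4: conclusion.** Interpolate the data in their finite-dimensional span. Averaging the interpolant with its reflection gives an even interpolant $\phi$. Its value and gradient vanish at $\pm be$, so by convexity they vanish on $[-be,be]$. The kicked run therefore follows the prescribed trajectory or its negative. By (7), its sum of squared gradient steps is at least $1-e^{-2\Lambda}-O(\varepsilon)$. Finally, replace $\phi(x)$ by $\phi(\|e\|x)/\|e\|^2$ and $e$ by $e/\|e\|$. This divides the sum by $\|e\|^2=1+O(\varepsilon)$, so it is at least $\gamma$ for small $\varepsilon$. ∎

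### A.2 Proof of Theorem 1

**Response to one step.** Define the memory of the tuning by
$$M=\max_{1\le s\le S}\ \sum_{t=s}^S\ \prod_{i=s}^{t-1}r_i\beta_i\ \in[1,S].$$
Scheme (1) is linear in the steps. A unit displacement in block $s-1$ changes $y_s$ by an amount in $[1/m,1]$ and $v_s$ by an amount in $[0,1]$. These changes then propagate by $y_{t+1}=x_{t,0}=y_t+v_t$ and $v_{t+1}=r_t\beta_tv_t$. Hence every step enters every later query, and both outputs, with a coefficient in $[1/m,2M]$.

**Large learning rates.** Suppose $\eta>2$. Take $f(x)=\frac12\|x\|^2$ on coordinates $0,\dots,K$, and start at the unit vector of coordinate $0$. If the last nonzero coordinate of $x$ has index $k<K$, let $\Xi(x)$ point along coordinate $k+1$ with length $|x^{(k)}|$. Otherwise let $\Xi(x)=0$.

Each step multiplies the magnitude of the last nonzero coordinate by $\eta$, except that the last step of a block may lose a further factor $m$. Coordinate $K$ of either output thus has magnitude at least $(2^m/m)^S\ge1$. The error is at least $1/2$, which suffices. From now on, $\eta\le2$.

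**Huber coordinates.** For $b>0$, put $g=b/(2+4\eta KM)$. Let $H_b(u)=u^2/2$ for $|u|\le g$, and $H_b(u)=g|u|-g^2/2$ otherwise. Consider a coordinate carrying $H_b$ that either starts at $b$, or starts at $0$ and is kicked once by $\pm mb$. Its gradients move it by at most $2M\eta Kg\le b/2$. After the start or the kick, its magnitude is therefore at least $b/2$ at all queries and outputs. Its gradient there has magnitude $g$, and its final value is at least
$$\frac{b^2}{8+16\eta KM}.\tag{12}$$

With $b=1$ and no noise, (12) gives error at least $m/(40K^2)$. It remains to obtain the second term, since the larger of two terms is at least half their sum. If $\eta\le K^{-2}$, then (12) gives $1/24$. So assume $\eta>K^{-2}$.

Fix $\gamma\in(1/\rho,1)$, take $\varepsilon$ and $n$ from Lemma 1, and set
$$J=\Big\lceil\frac{12\log(2K)}{\log(\rho\gamma)}\Big\rceil,\qquad W=J(n+2)+1.$$

**Case 1: no $W$ consecutive blocks have damping at most $\varepsilon$.** Then $\prod_{i=s}^{t-1}r_i\beta_i\le\exp(-\varepsilon\lfloor(t-s)/W\rfloor)$, so $M\le W/(1-e^{-\varepsilon})$. Since $\eta/\min\{1,T\}=\max\{\eta,1/m\}\le2$, we get $\eta M\le C_\rho m^2\log(2K)$. Now (12) with $b=1$ gives the second term.

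**Case 2: some window of $W$ blocks has damping at most $\varepsilon$.** We let $f$ be a sum of even functions on mutually orthogonal subspaces. The noise acts by kicking them.

- The *seed* is one coordinate carrying $H_1$ and starting at $1$. Its gradient is always $g_0\ge1/(10K^2)$. All other coordinates start at $0$.
- *Generation 1* is one amplifier, kicked with size $\eta g_0$ at the first step of the window. An amplifier for a kick of size $b$ is $b^2\phi(\cdot/b)$, with $\phi$ from Lemma 1.
- Given generation $i\le J$, let $\Gamma_{i,k}$ be its total squared gradient at step $k$. For each step $k$ in the first $i(n+2)+1$ blocks of the window with $\Gamma_{i,k}>0$, *generation $i+1$* has one component. It is kicked at step $k$ with size $b=\eta\sqrt{\rho\Gamma_{i,k}}$. It is an amplifier if $i<J$, and a coordinate carrying $H_{b/m}$ if $i=J$.
- The *clock* consists of $K$ coordinates on which $f$ does not depend. At each step, a fresh one is kicked with size $\eta\sqrt{\rho-1}\,g_0$.

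The sum $f$ is convex and 1-smooth, and it is minimized at the origin. Every component is even and is kicked at most once. Hence the numbers $\Gamma_{i,k}$ do not depend on the signs of the kicks.

Let $\Xi_k$ be the sum of the kick vectors at step $k\in\{0,\dots,K-1\}$, divided by $\eta$. At the query $x$ of that step,
$$\|\Xi_k\|^2\le\rho g_0^2+\rho\sum_i\Gamma_{i,k}\le\rho\|\nabla f(x)\|^2.$$
Exactly $k$ clock coordinates of this query are nonzero. For general $x$, let $k(x)$ count its nonzero clock coordinates. Put $\Xi(x)=\Xi_{k(x)}$ if $k(x)<K$ and $\|\Xi_{k(x)}\|^2\le\rho\|\nabla f(x)\|^2$, and put $\Xi(x)=0$ otherwise. This oracle is valid everywhere and produces the prescribed kicks, up to sign, on every run.

The $n+3$ blocks needed by an amplifier of generation $i$ lie within the first $i(n+2)+1$ blocks of the window. By Lemma 1, the sum of squared kick sizes grows by a factor of at least $\rho\gamma$ per generation. All components are nonnegative, so applying (12) to generation $J+1$ gives
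$$f(\hat x)\ge\frac{(\rho\gamma)^J\eta^2g_0^2}{m^2(8+16\eta KM)}\ge\frac{(\rho\gamma)^J}{4000K^{12}}.\tag{13}$$
By the choice of $J$, this is at least $1/4000$, which proves the theorem. ∎

For Remark (b), the original schedule has $1-r_s\beta_s=3/(s+3)$. Its last $\lfloor\varepsilon S/6\rfloor$ blocks therefore have damping at most $\varepsilon$. For fixed $\eta$ we have $n=O(m^2)$, so (13) applies with $J$ of order $K/m^3$.

## B Proofs of the Upper Bounds

Translate so that $x^\star=0$ and $f^\star=0$. For random vectors, write $|u|^2=\mathbb E\|u\|^2$ and $(u,u')=\mathbb E\langle u,u'\rangle$. All second moments are finite by the Assumptions. The letter $C$ denotes absolute constants.

Write $\nabla_{s,j}=\nabla f(x_{s,j})$, $z_s=z_{s,0}$, $\delta=\kappa/m$ and $\nu=m\eta^2\sigma^2$. We use the standard inequality
$$D(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge\tfrac1{2L}\|\nabla f(u)-\nabla f(x)\|^2.\tag{14}$$
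In particular, $\|\nabla f\|^2\le2Lf$. Define $\psi_s(u)=\frac1m\sum_{k=0}^{m-1}D(u,x_{s,k})$, and
$$
\begin{aligned}
F_s&=\eta\sum_{j=1}^m\mathbb Ef(x_{s-1,j}),&\mathcal D_s&=\eta\sum_{j=1}^m\mathbb E\psi_s(x_{s-1,j})&&(s\ge1),\\
N_s&=\kappa\eta^2\sum_{k=0}^{m-1}|\nabla_{s,k}|^2+\nu,&X_s&=\max_{0\le j\le m}|x_{s,j}-y_s|^2&&(s\ge0).
\end{aligned}
$$
The function $\psi_s$ is convex and nonnegative, and $f-\psi_s$ is affine. Hence
$$F_s\ge T\,\mathbb Ef(y_s),\qquad\mathcal D_s\ge T\,\mathbb E\psi_s(y_s),\qquad F_s-\mathcal D_s=T\,\mathbb E[f(y_s)-\psi_s(y_s)].$$
Also $\eta^2\sum_k|g_{s,k}|^2\le N_s$. The noises at different steps are orthogonal in $L^2$. So for $\delta\le1$,
$$|x_{s,i}-x_{s,j}|^2\le2m\eta^2\sum_{k=0}^{m-1}|\nabla_{s,k}|^2+2N_s\le4N_s/\delta.\tag{15}$$

### B.1 Three Lemmas

**Lemma 3.** *Let $\kappa L\eta\le1$, and let $u$ be determined at the start of block $s$. Then*
$$F_{s+1}+\tfrac12|x_{s,m}-u|^2\le T\,\mathbb E[f(u)-\psi_s(u)]+\tfrac12|x_{s,0}-u|^2+N_s,\tag{16}$$
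$$|x_{s,j}-u|^2\le|x_{s,0}-u|^2+2T\,\mathbb Ef(u)+\nu.\tag{17}$$
*In scheme (2) with $\beta_0=0$, omitting the first term on the right when $s=0$,*
$$F_{s+1}+\tfrac12\theta_s^2|z_{s+1}|^2\le\beta_s(F_s-\mathcal D_s)+\tfrac12\theta_s^2|z_s|^2+N_s.\tag{18}$$

*Proof.* Drop the block index. Unbiasedness and smoothness give
$$\tfrac12|x_{k+1}-u|^2=\tfrac12|x_k-u|^2-\eta\,\mathbb E[f(x_k)-f(u)+D(u,x_k)]+\tfrac12\eta^2|g_k|^2,\tag{19}$$
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\eta|\nabla_k|^2+\tfrac12L\eta^2|g_k|^2.\tag{20}$$
Add $\eta$ times (20) to (19) and sum over $k$. This gives (16) with the smaller remainder
$$\tfrac12(1+L\eta)N_s-\eta^2\sum_k|\nabla_k|^2\tag{21}$$
in place of $N_s$. For (17), sum (19) over $k<j$ and use $\frac12\kappa\eta^2|\nabla_k|^2\le\eta\,\mathbb Ef(x_k)$. For (18), take $u=\beta_sy_s$ in (16). The affine function $f-\psi_s$ is nonpositive at $0$, which gives the claim. ∎

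The usual analysis discards $\mathcal D_s$. We show that it controls how fast a weighted block gradient can change. For $m\ge9$, put
$$w_k=\frac{2m(k-1)_+}{(m-1)(m-2)}\in[0,3],\qquad G_s=\frac1m\sum_{k=0}^{m-1}w_kg_{s,k},\qquad q_s=TG_s.$$
The weights sum to $m$.

**Lemma 4.** *If $m\ge9$ and $\kappa L\eta\le1$, then for $1\le s<S$,*
$$|q_s-q_{s-1}|^2\le6\big(|q_s|^2-|q_{s-1}|^2\big)+C(\mathcal D_s+N_s).$$

*Proof.* Write $x_k,g_k$ for the points and oracle answers of block $s-1$. Let $p=m-1$, $e_k=g_k-G_s$ and $\Delta=G_{s-1}-G_s$. Sums over $k$ run from $1$ to $p$. Define $M_1=0$ and
$$M_k=\frac3{(k-1)k(k+1)}\sum_{i=1}^{k-1}i(i+1)g_i\quad(k\ge2).$$
Then
$$\sum_{j=1}^k\frac{2j}{k(k+1)}(x_j-x_k)=\frac{\eta(k-1)}3M_k.$$

The function $\hat\psi(u)=\frac1m\sum_{i=0}^{m-1}w_iD(u,x_{s,i})$ is convex, and $0\le\hat\psi\le3\psi_s$. Its tangent inequality at $x_k$ gives
$$\sum_{j=1}^k\frac{2j}{k(k+1)}\hat\psi(x_j)\ge\frac{\eta(k-1)}3\Big\langle\nabla f(x_k)-\frac1m\sum_{i=0}^{m-1}w_i\nabla_{s,i},\ M_k\Big\rangle.$$
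The vector $M_k$ is determined before $g_k$ and all $g_{s,i}$ are drawn. So the inner product has expectation $(e_k,M_k)$. Sum over $k$ and use $\sum_{k\ge j}2j/(k(k+1))\le2$ to get
$$\eta^2\sum_k(k-1)(e_k,M_k)\le18\mathcal D_s.\tag{22}$$

Put $b_k=M_k-G_s$. Then $(k+2)b_{k+1}=(k-1)b_k+3e_k$. Squaring this recursion and summing gives
$$6\sum_k(k-1)(e_k,b_k)=Z-9\sum_k|e_k|^2,\qquad Z:=\sum_k4(k+1)|b_{k+1}|^2+p^2|b_{p+1}|^2.$$
Multiplying the recursion by $k-1$ and summing gives
$$\tfrac32p(p-1)\Delta=3\sum_k(k-1)e_k=\sum_k(k-2)b_{k+1}+p^2b_{p+1}.$$
Since $(k-2)^2/(k+1)\le k-\frac12$, Cauchy–Schwarz bounds the squared norm of the right side by $\frac98p^2Z$. As $p\ge8$,
$$Z\ge2(p-1)^2|\Delta|^2\ge\tfrac74p(p-1)|\Delta|^2.$$
Also,
$$6\sum_k(k-1)(e_k,G_s)=\tfrac32p(p-1)\big(|G_{s-1}|^2-|G_s|^2-|\Delta|^2\big).$$
Substituting these relations into (22) gives
$$\tfrac14p(p-1)\eta^2\Big[|\Delta|^2-6\big(|G_s|^2-|G_{s-1}|^2\big)\Big]\le108\mathcal D_s+9\eta^2\sum_k|e_k|^2.$$

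It remains to bound the last sum. Jensen's inequality gives $m\eta^2|G_s|^2\le3N_s$. By (14),
$$|\nabla f(x_k)|^2\le\frac2m\sum_{i=0}^{m-1}|\nabla_{s,i}|^2+4L\,\mathbb E\psi_s(x_k),$$
so $\eta^2\sum_k|g_k|^2\le2N_s+4\kappa L\eta\mathcal D_s$. Hence $\eta^2\sum_k|e_k|^2\le C(N_s+\mathcal D_s)$. The lemma follows because $m^2\le2p(p-1)$. ∎

**Lemma 5.** *Suppose that $\delta$ and $\kappa L\eta$ are below a sufficiently small absolute constant. Run (2) with $\theta_s=2/(\min\{s,\bar s\}+2)$, for any integer $\bar s\ge0$. Then there are numbers $U_1,\dots,U_S$ with $-X_{s-1}/32\le U_s\le96\delta X_{s-1}$ such that, for $1\le s<S$,*
$$N_s\le\tfrac14\mathcal D_s+U_s-U_{s+1}+C(\delta^2+\delta\theta_s^2)X_s+C\nu.$$

*Proof.* Let $h=\nabla f(y_s)$ and $\Sigma=\eta^2\sum_{k=0}^{m-1}|\nabla_{s,k}-h|^2$. By (14), $\Sigma\le2L\eta\mathcal D_s$. Both $|d_s-Th|^2$ and $|q_s-Th|^2$ are at most $18(m\Sigma+N_s)$. Thus $(d_s,q_s)\ge\frac12|Th|^2-C(m\Sigma+N_s)$. Since $N_s\le2\kappa\Sigma+2\delta|Th|^2+\nu$, the smallness assumptions give
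$$N_s\le4\delta(d_s,q_s)+\tfrac1{16}\mathcal D_s+\tfrac14N_s+\nu.\tag{23}$$

We have $v_{s+1}=r_s[(x_{s,m}-y_s)-\theta_s(y_{s+1}-y_s)]$ and $1-r_s\le\theta_s$. Hence $|v_{s+1}|\le2\sqrt{X_s}$, and $\zeta_s:=v_{s+1}-v_s+d_s$ satisfies $|\zeta_s|\le2\theta_s\sqrt{X_s}$. Moreover,
$$q_s=\frac{2m}{(m-1)(m-2)}\sum_{j=2}^{m-1}(x_{s,j}-x_{s,m}),$$
so (15) gives $|q_s|\le6\min\{\sqrt{X_s},\sqrt{N_s/\delta}\}$. Now write
$$(d_s,q_s)=(v_s,q_{s-1})-(v_{s+1},q_s)+(v_s,q_s-q_{s-1})+(\zeta_s,q_s).$$
Young's inequality gives $4\delta(\zeta_s,q_s)\le N_s/8+C\delta\theta_s^2X_s$. For a small absolute constant $\lambda>0$, Young's inequality and Lemma 4 give
$$4\delta(v_s,q_s-q_{s-1})\le\frac{4\delta^2}\lambda X_s+6\lambda\big(|q_s|^2-|q_{s-1}|^2\big)+\tfrac1{16}(\mathcal D_s+N_s).$$
Substitute into (23). The total coefficient of $N_s$ on the right is below $1/2$, so the claim holds with
$$U_s=8\delta(v_s,q_{s-1})-12\lambda|q_{s-1}|^2.$$
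Finally, $-(96\delta+432\lambda)X_{s-1}\le U_s\le96\delta X_{s-1}$. This gives the stated bounds for small $\lambda$ and $\delta$. ∎

### B.2 Proof of Theorem 2

**Short blocks.** If $m<8\kappa/c_0$, the method is plain SGD with iterates $x_0,\dots,x_K$. Summing (19) with $u=0$ and $c_0\le1/2$ gives
$$\frac1K\sum_{k<K}\mathbb Ef(x_k)\le\frac{R^2}{\eta K}+\eta\sigma^2.$$
By (20), the sequence $\mathbb Ef(x_k)-kL\eta^2\sigma^2/2$ is nonincreasing. Since $mL\eta\le8$, we obtain $\mathbb Ef(y_S)\le R^2/(\eta K)+5S\eta\sigma^2$. This suffices because $\delta>c_0/8$.

Now assume $\delta\le c_0/8$, and write $n=\bar s\ge1$. Then $\delta^2n\le c_0$, and Lemma 5 applies for small $c_0$. Until the final conversion to the stated bound, the constants $C$ do not depend on $c_0$.

**Before the cap.** Let $b=\min\{n,S\}$ and $A_s=\theta_s^{-2}$. Define
$$\Phi_0=\tfrac12R^2,\qquad\Phi_s=A_{s-1}F_s+\tfrac12|z_s|^2,\qquad Y=\max_{s\le b}\Phi_s+A_b\nu.$$
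We have $\beta_sA_s\le A_{s-1}$. So (17) with $u=\beta_sy_s$ gives $|z_{s,j}|^2\le2Y$ for $s<b$. Each $y_s$ is a convex combination of $x_0$ and earlier points $z_{t,j}$, and $x_{s,j}-y_s=\theta_s(z_{s,j}-y_s)$. Therefore
$$A_sX_s\le8Y\qquad(s<b).\tag{24}$$

Summing (19) over block $0$ with $u=0$ gives $N_0\le c_0(R^2+N_0)+\nu$. Hence $\Phi_1\le2R^2+2\nu$. For $s\ge1$ we have $\beta_s\ge1/3$, so (18) and Lemma 5 give
$$\Phi_{s+1}\le\Phi_s+A_s\big[U_s-U_{s+1}+C(\delta^2+\delta\theta_s^2)X_s+C\nu\big].$$
Use $A_s-A_{s-1}\le2A_{s-1}/s$, the bounds on $U_s$, and (24). For $2\le t\le b$,
$$
\begin{aligned}
\sum_{s=1}^{t-1}A_s(U_s-U_{s+1})&=A_1U_1+\sum_{s=2}^{t-1}(A_s-A_{s-1})U_s-A_{t-1}U_t\\
&\le\big(C\delta(1+\log n)+\tfrac14\big)Y.
\end{aligned}
$$
It follows that
$$Y\le2R^2+Cb^3\nu+\big[\tfrac14+C\delta(1+\log n)+C\delta^2n\big]Y.$$
Since $\delta(1+\log n)\le2\delta\sqrt n\le2\sqrt{c_0}$, the bracket is at most $1/2$ for small $c_0$. Thus
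$$Y\le C(R^2+b^3\nu).\tag{25}$$
If $S\le n$, then $F_S\le C(R^2/S^2+S\nu)$. Dividing by $T$ proves the theorem in this case.

**After the cap.** Let $S>n$ and $\theta=\theta_n$. The choice of $n$ gives
$$\frac{2\delta^2}{3c_0}\le\theta\le\frac{2\delta^2}{c_0}\le\frac\delta4.\tag{26}$$
Put $W_s=F_s+\frac12|v_s|^2$ and $V=\theta^2R^2+S\nu$. By (24) and (25),
$$W_n+X_{n-1}+\theta^2|z_n|^2\le CV.$$

For $s\ge n$, we have $v_{s+1}=(1-\theta)(x_{s,m}-y_s)+\theta(x_{s,m}-y_{s+1})$. By (15),
$$|x_{s,m}-y_{s+1}|^2\le4N_s/\delta,\qquad|x_{s,m}-y_s|^2\ge X_s/2-4N_s/\delta.$$
Convexity of the squared norm and (26) then give $|v_{s+1}|^2\le|x_{s,m}-y_s|^2-\theta X_s/2+2N_s$. Combine this with (16) at $u=y_s$:
$$W_{s+1}\le W_s-\mathcal D_s-\tfrac14\theta X_s+2N_s.$$
Add four times the inequality of Lemma 5, and set $H_s=W_s+4U_s$. For small $c_0$, (26) absorbs the extra multiple of $X_s$. We obtain
$$H_{s+1}+2N_s+\tfrac18\theta X_s\le H_s+C\nu.\tag{27}$$

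By (17), $X_s\le2W_s+\nu$. Hence $W_{s+1}\le H_{s+1}+W_s/4+\nu$. Also $H_a\le W_a+X_{a-1}$. Induction with (27) gives
$$W_s\le2(W_a+X_{a-1})+CS\nu\qquad(n\le a\le s\le S).\tag{28}$$
Taking $a=n$ shows that $H_S\ge-X_{S-1}/8\ge-CV$. Summing (27), and then (18), gives
$$\sum_{s=n}^{S-1}(N_s+\theta X_s)\le CV,\qquad\theta\sum_{s=n}^{S-1}F_s\le CV.$$
Therefore $\sum_{a=n}^{S-1}(W_a+X_{a-1})\le CV/\theta$.

If $S\ge2n$, some $a$ in this range has $W_a+X_{a-1}\le CV/(\theta S)$. If $S<2n$, then $a=n$ has this property because $\theta S\le4$. Apply (28) with this $a$, and use $\theta S\ge2/3$:
$$F_S\le W_S\le C\big(\theta R^2/S+S\nu\big).$$
Divide by $T$ and use $\theta\le2\kappa^2/(c_0m^2)$ to finish. ∎

### B.3 Proof of Proposition 1

In both parts we show that
$$F_{s+1}+\tfrac12\theta_s^2|z_{s+1}|^2\le\beta_sF_s+\tfrac12\theta_s^2|z_s|^2.\tag{29}$$
Since $\beta_0=0$ and $\beta_s/\theta_s^2\le1/\theta_{s-1}^2$, telescoping then gives $\mathbb Ef(y_S)\le2R^2/(T(S+1)^2)$. This is the stated bound in each case.

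(a) The condition on $\eta$ says that $(1+L\eta)\kappa\le2$. So the remainder (21) is nonpositive, and the proof of (18) gives (29).

(b) Redefine $F_s=T\,\mathbb Ef(y_s)$. Within a block, let $G=\max_{k<m}|\nabla_k|$. By (15), $|\nabla_i-\nabla_j|\le2LTG=G/2$. Thus $|\nabla_k|\ge G/2$ for all $k<m$. By (20), step $k$ lowers the expected objective by at least $\eta|\nabla_k|^2/2$. Therefore
$$\eta\sum_{k<m}\mathbb Ef(x_k)-T\,\mathbb Ef(x_m)\ge\frac{\eta^2}2\sum_{k<m}(k+1)|\nabla_k|^2\ge\frac{m^2\eta^2G^2}{16}\ge\frac{N_s}2,$$
where the last step uses $m\ge8\kappa$. Sum (19) with $u=\beta_sy_s$, and use this bound together with $D\ge0$ and $f(u)\le\beta_sf(y_s)$. This gives (29). ∎
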